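# WHAT A NORMALIZED SELF-ADJUSTING LMS GAIN LEARNS

Claude

*Autonomous unpublished manuscript*

### An arcsine law and a two-sample threshold for Gaussian inputs of large effective rank

## ABSTRACT

In 1970 Brown proposed to tune the LMS gain by adding to it a multiple λ of the inner product of two successive gradient estimates, divided by the squared norm of the earlier one. The same normalization appears in recent hypergradient methods. This paper asks what value the gain learns when λ is small. The data are independent and Gaussian, and the filter has at least six weights.

With one data pair per update, the gain learns no value. If it is confined to a finite interval [0, K], each of its limiting distributions has a positive density almost everywhere on that interval. The limit is found exactly for white, noiseless data. For inputs of large effective rank, slow drift and a safe ceiling K, it is close to the arcsine law.

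If the effective rank exceeds an absolute constant, the environment is stationary and there is no ceiling, the filter diverges exponentially with probability one for every λ > 0. Under the same rank condition, two data pairs per update remove the defect when λ is small. The filter then converges exponentially on noiseless data and obeys an explicit tracking bound under zero-mean drift.

## I. INTRODUCTION

### A. PURPOSE

The best gain for an LMS filter depends on features of the environment that are seldom known. Brown [1, Appendix F] therefore let the gain adapt. His first rule could diverge, depending on the initial weights, so he normalized it. He conjectured that this made stability independent of the initial conditions. Experiments with one weight suggested to him that an upper limit on the gain hardly mattered.

A question that comes before stability is what the gain settles to. This paper answers it, and uses the answer to decide when the rule works.

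### B. THE PROBLEM

At time n ≥ 1 the filter receives b data pairs, where b is 1 or 2:

$$d_{nj}=X_{nj}^TW_n^*+\varepsilon_{nj}\quad(1\le j\le b),\qquad W^*_{n+1}=W_n^*+U_n .$$

The following conditions hold throughout.

**Condition (C1).** $X_{nj}\sim N(0,R)$, where R is positive definite of order $p\ge6$, and $\varepsilon_{nj}\sim N(0,\sigma^2)$ with $\sigma\ge0$.

**Condition (C2).** $U_n^TRU_n\le\Delta^2\sigma^2$, where $0\le\Delta\le1/2$. The $U_n$ may be deterministic.

**Condition (C3).** All the $X_{nj}$, $\varepsilon_{nj}$ and $U_n$ are independent.

The algorithm is

$$g_n=\sum_{j=1}^b(d_{nj}-X_{nj}^TW_n)X_{nj},\qquad W_{n+1}=W_n+\mu_ng_n,\tag{1.1}$$

$$\mu_{n+1}=\Big[\mu_n+\lambda\,\frac{g_{n+1}^Tg_n}{\|g_n\|^2}\Big]_0^K .\tag{1.2}$$

The bracket denotes clipping to [0, K], where $0<K\le\infty$. For b = 1 this is the rule (F.9)–(F.10) of [1]. The mean-squared error of the current weights is

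$$\xi_n=\sigma^2+(W_n-W_n^*)^TR(W_n-W_n^*).$$

The initial values are nonrandom, with $\xi_1>0$ and finite $\mu_1\in[0,K]$.

Let $L_0$ and L be the smallest and largest eigenvalues of R, and put

$$T=\operatorname{tr}R,\qquad S=(\operatorname{tr}R^2)^{1/2},\qquad \rho=S^2/L^2 .$$

The number ρ will be called the *effective rank*. It equals p for white input. Note that $S^2\le LT$.

### C. APPROACH

One would ordinarily replace (1.2), for small λ, by a mean differential equation. For b = 1 this fails, because the increment has a Gaussian error in its denominator and therefore has Cauchy tails. Over 1/λ steps its fluctuations are of the same order as its drift.

The increment will be split into a Cauchy part and a square-integrable part. Averaging then leads to a singular integral equation for the distribution of the gain, which is solved by complex analysis. For b = 2 the Cauchy term drops out of this equation.

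### D. CONTRIBUTIONS

1. For b = 1 and finite K, the gain does not concentrate as λ → 0. Its limiting laws are within $O(\rho^{-1/2}+KS+\Delta)$ of the arcsine law (Theorem 4.1). For white, noiseless data the limit is unique and explicit (Corollary 4.1.1).

2. For b = 1, a stationary environment, large ρ and $K\ge4/S$, the filter diverges for every λ (Theorem 5.1).

3. For b = 2, large ρ, zero-mean drift and small λ, a convergence and tracking bound holds with no ceiling (Theorem 6.1).

4. For white, noiseless data, no ceiling and small λ, every $p\ge6$ shows the threshold: one pair diverges and two pairs converge (Theorems 5.2 and 6.1).

## II. EARLIER WORK ON SELF-ADJUSTING GAINS

Brown [1, Appendix G] proved convergence for the exact-gradient form of his rule when $L/L_0<2$, and left the stochastic form unproved. Unnormalized rules were studied later by Benveniste, Métivier and Priouret [2] and by Mathews and Xie [3]. Kushner and Yang [4] analyzed a rule of that kind through a mean differential equation.

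The normalized rule reappears, with exact gradients, in the hypergradient method of Chu, Gao, Ye and Udell [5]. The closest stochastic result is that of Zhang, Gao, Ye and Udell [6, Theorem 3.3]. They treat more general objectives, and they allow matrix gains. Their hypergradient method projects the gain onto a bounded set and rejects steps that increase a sampled loss. It also uses batches large enough to make the relative sampling errors small. Without exact function values, the batch size is of the order of the squared condition number, up to logarithms.

They also give a counterexample for feedback that tests a step on the sample that produced it. Brown's rule tests each step on fresh data, so the failure found below has a different cause. The positive result below uses batches of two, with no function values, rejected steps or ceiling. Its gradient estimates may be mostly noise.

Several ingredients are known. Averaging through occupation measures follows Kurtz [7]. The arcsine law is the steady state of a driftless Cauchy process between two walls [8]. The integral equation is of Carleman's type, and solving it through the phase of an analytic function is classical [9]. The explicit density in Corollary 4.1.1 belongs to the family found by Cifarelli and Regazzini [10] for means of Dirichlet processes. To the author's knowledge, these laws have not previously been derived for an adaptive gain.

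## III. THE GAIN RECURSION

### A. A DECOMPOSITION OF THE INCREMENT

Let $\mathcal F_n$ be generated by the $X_{kj},\varepsilon_{kj},U_k$ with $k\le n$. Write $E_n$ and $\Pr_n$ for conditional expectation and probability. Then $W_n$, $W_n^*$ and $\mu_{n-1}$ are $\mathcal F_{n-1}$-measurable, while $\mu_n$ depends on the data at time n.

Given $\mathcal F_{n-1}$, the errors $s_{nj}=(d_{nj}-X_{nj}^TW_n)/\sqrt{\xi_n}$ are standard normal. The covariance of $X_{nj}$ with $s_{nj}$ is $h_n=R(W_n^*-W_n)/\sqrt{\xi_n}$. Hence

$$h_nh_n^T\preceq R,\qquad L_0(1-\sigma^2/\xi_n)\le\|h_n\|^2\le L.\tag{3.1}$$

Put $s_n=s_{n1}$ if b = 1, and $s_n=(s_{n1}^2+s_{n2}^2)^{1/2}$ if b = 2. Regressing each $X_{nj}$ on $s_{nj}$ gives

$$g_n=\sqrt{\xi_n}\,s_nY_n,\qquad Y_n=s_nh_n+\eta_n .\tag{3.2}$$

Given $\mathcal F_{n-1}$, the vector $\eta_n$ is $N(0,R-h_nh_n^T)$ and is independent of $s_n$. For b = 1 we have $Y_n=X_{n1}$.

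The covariance of $\eta_n$ has rank at least five, so $g_n$ almost surely avoids any line fixed by the past. By induction, $g_n\neq0$ and $\xi_n>0$ for all n with probability one.

Define

$$\ell=\lambda/T,\qquad J(v)=\frac{Tv}{\|v\|^2},\qquad \Gamma_n=\xi_n^{-1/2}\sum_j(d_{n+1,j}-X_{n+1,j}^TW_n)X_{n+1,j}.$$

Given $\mathcal F_{n-1}$, the vector $\Gamma_n$ is independent of $(s_n,\eta_n)$. Substituting (1.1) in (1.2) yields

$$\mu_{n+1}=[\mu_n+\ell(Z_n-A_n\mu_n)]_0^K,\tag{3.3}$$

where

$$Z_n=\frac{\Gamma_n^TJ(Y_n)}{s_n},\qquad A_n=T\sum_j\frac{(X_{n+1,j}^TY_n)^2}{\|Y_n\|^2}.$$

Now split

$$Z_n=\frac{\zeta_n}{s_n}+D_n,\qquad \zeta_n=\Gamma_n^TJ(\eta_n),\qquad D_n=\frac{\Gamma_n^T(J(Y_n)-J(\eta_n))}{s_n}.$$

Given $\mathcal F_{n-1}$, the variable $\zeta_n$ is symmetric and independent of $s_n$. Finally, set

$$\alpha_n=E_{n-1}D_n,\qquad a_n=E_{n-1}A_n,\qquad \beta_n=\begin{cases}\sqrt{\pi/2}\;E_{n-1}|\zeta_n|,&b=1,\\0,&b=2.\end{cases}$$

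### B. PRELIMINARIES

Write $\langle V_n\rangle=N^{-1}\sum_{n=1}^NV_n$, and put $\mu_0=\mu_1$. The *frequency* of a set of times is the average of its indicator.

The symbol o(1) denotes a random sequence, indexed by N, whose absolute value has limit superior at most δ(λ) with probability one. Here δ(λ) is nonrandom and tends to zero with λ, all other parameters being fixed. Thus N → ∞ first and λ → 0 second.

The martingale strong law [11, Theorem 2.18], with Kronecker's lemma, will be used in the following form. Let $V_n$ be $\mathcal F_{n+1}$-measurable, with $\sup_nE|V_n|^q<\infty$ for some q > 1. Then for each fixed $k\ge0$,

$$\langle V_n-E_{n-k}V_n\rangle\to0\quad\text{with probability one.}\tag{3.4}$$

Dividing the inputs by $\sqrt S$ and multiplying the weights by $\sqrt S$ leaves $\xi_n$, ρ and Δ unchanged, provided μ, λ and K are multiplied by S. One may therefore assume S = 1. In that case

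$$1/T\le L=\rho^{-1/2}.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3.1.** There is a constant M, depending only on R, with the following properties. Given $\mathcal F_{n-1}$, the $L^4$ norms of $s_nZ_n$, $\zeta_n$ and $A_n$, and the $L^2$ norm of $D_n$, are at most M. Also $a_n\ge1/M$, and $\beta_n\ge1/M$ if b = 1.

If S = 1 and ρ exceeds an absolute constant, then M may be taken absolute, and

$$a_n=b+O(L),\qquad \alpha_n=O(L),\qquad \beta_n=\sqrt{2/\pi}+O(L+\Delta)\ \text{ for }b=1.$$

If in addition $EU_n=0$, then $\alpha_n=b\|h_n\|^2(1+O(L))$. The implied constants are absolute.

Put $P_n=|Z_n|+A_n$. Then

$$|\mu_{n+1}-\mu_n|\le\ell P_n(1+|\mu_n|),\qquad P_n\le(1+|s_n|^{-1})(|s_nZ_n|+A_n).\tag{3.5}$$

By Hölder's inequality $E_{n-1}P_n^{1/2}$ is bounded. Hence the times with $P_n>\ell^{-1/2}$ have frequency o(1).

For $\psi\in C_c^\infty(\mathbb R)$ define

$$\mathcal H\psi(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\psi(y)}{y-x}\,dy,\qquad \mathcal G_n\psi(x)=(\alpha_n-a_nx)\psi(x)+\beta_n\mathcal H\psi(x).$$

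**Lemma 3.2 (Averaging).** There is a constant C, depending only on ψ and M, such that for $\ell\le1$ the following hold with probability one.

(i) If ψ is supported in (0, K), then $\limsup_N|\langle\mathcal G_n\psi(\mu_{n-1})\rangle|\le C\ell^{1/4}$. If clipping is omitted from (1.2), this holds for every ψ.

(ii) If $K=\infty$ and $\psi\ge0$, then $\limsup_N\langle\mathcal G_n\psi(\mu_{n-1})\rangle\le C\ell^{1/4}$.

## IV. THE STEADY-STATE DISTRIBUTION OF THE GAIN

Let $\nu_N$ be the empirical distribution of $\mu_0,\dots,\mu_{N-1}$. Let "dist" be a metric for weak convergence on [0, K].

**Theorem 4.1.** Let b = 1 and $K<\infty$. There is a set $\mathcal N$ of probability laws on [0, K], not depending on λ, such that $\operatorname{dist}(\nu_N,\mathcal N)=o(1)$ and:

(i) every law in $\mathcal N$ has a density that is positive almost everywhere on [0, K];

(ii) every law in $\mathcal N$ is within total variation distance $C(\rho^{-1/2}+KS+\Delta)$ of the arcsine law

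$$\frac{dx}{\pi\sqrt{x(K-x)}},$$

where C is an absolute constant.

**Remark.** A constant gain that is mean-square stable is less than 2/T [12]. For such a ceiling, $KS\le2\rho^{-1/2}$. With large ρ and small Δ, the average gain is then close to K/2 at every noise level. The ceiling sets the gain, and the data have almost no influence on its distribution.

The proof uses the following lemma, established in Appendix C.

**Lemma 4.1.1.** Let $0<K\le\infty$, and let m be a probability measure on $[0,K]\cap\mathbb R$. Let θ be a real Borel function with $\theta(x)/(1+x)$ bounded. Suppose that

$$\int(\theta\psi+\mathcal H\psi)\,dm=0\qquad\text{for all }\psi\in C_c^\infty(0,K).\tag{4.1}$$

(i) The measure m has a density f that is positive almost everywhere on (0, K).

(ii) If $K<\infty$ and $|\theta|\le\delta<1$, then the $L^1$ distance from f to the arcsine density is at most $\delta/\sqrt{1-\delta^2}$.

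(iii) Suppose $\theta(x)=(\alpha-x)/\beta$ with β > 0, and let $\mathsf C$ be a Cauchy variable with center α and scale β. Then

$$f(x)=\frac{\beta}{\pi\sqrt{\beta^2+(x-\alpha)^2}}\;\exp\Big(-E\log\big|x-[\mathsf C]_0^K\big|\Big).\tag{4.2}$$

On (0, K) this is at least the density of $\mathsf C$.

**Proof of Theorem 4.1.** The first part of the argument also applies when $K=\infty$, with $[0,\infty]$ regarded as a compact interval.

Let Θ be the compact set of triples $(\alpha,a,\beta)$ permitted by Lemma 3.1. Consider probability measures Π on $[0,K]\times\Theta$ that satisfy

$$\int\big[(\alpha-ax)\psi(x)+\beta\mathcal H\psi(x)\big]\,d\Pi=0\qquad\text{for all }\psi\in C_c^\infty(0,K).\tag{4.3}$$

The integrand is continuous, and it vanishes at $x=\infty$. Let $\mathcal N$ be the set of first marginals of these measures.

Fix ε > 0. The probability measures whose first marginal is at distance at least ε from $\mathcal N$ form a compact set, and each of them violates (4.3). Hence there are finitely many test functions, and a number c > 0, such that each of these measures gives one of the corresponding integrals an absolute value above c.

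Apply Lemma 3.2(i) to these functions. For small λ, the empirical measure of $(\mu_{n-1},\alpha_n,a_n,\beta_n)$ eventually stays outside the compact set. Thus $\operatorname{dist}(\nu_N,\mathcal N)=o(1)$.

Now let $K<\infty$, and let Π satisfy (4.3) with first marginal ν. Put

$$\theta(x)=\frac{E_\Pi[\alpha-ax\mid x]}{E_\Pi[\beta\mid x]},\qquad m(dx)=\frac{E_\Pi[\beta\mid x]}{E_\Pi\beta}\,\nu(dx).$$

Then θ is bounded, (4.1) holds, and m is equivalent to ν. Lemma 4.1.1(i) gives (i).

For (ii), take S = 1. We may assume that $\delta=L+K+\Delta$ is below a small absolute constant, since otherwise the claim is trivial. Lemma 3.1 gives $\theta=O(\delta)$ and $dm/d\nu=1+O(\delta)$. Lemma 4.1.1(ii) then gives (ii). ∎

**Corollary 4.1.1.** Let b = 1, R = I and σ = 0. Let f be the density (4.2) with

$$\alpha=\frac1{p-2},\qquad \beta=\frac{\Gamma(p/2-1)}{\sqrt\pi\,\Gamma((p-1)/2)} .$$

If $K<\infty$, then $\operatorname{dist}(\nu_N,f\,dx)=o(1)$. If $K=\infty$, then $\nu_N$ is within o(1) of the set of mixtures of $f\,dx$ and a point mass at infinity.

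**Proof of Corollary 4.1.1.** Here T = p and $\|h_n\|=1$, and $\eta_n$ is standard Gaussian in the orthogonal complement of $h_n$. For either value of b,

$$E_{n-1}\Gamma_n=bh_n,\qquad h_n^T(J(Y_n)-J(\eta_n))/s_n=p/\|Y_n\|^2,$$

and $\|Y_n\|^2$ is $\chi^2_{p+b-1}$. Therefore

$$\alpha_n=\frac{pb}{p+b-3},\qquad a_n=pb.\tag{4.4}$$

For b = 1, the variable $\zeta_n$ is $p/\|\eta_n\|$ times a product of two independent standard normals. Thus

$$\beta_n=p\sqrt{2/\pi}\,E\|\eta_n\|^{-1}=p\beta.$$

The set Θ in the preceding proof may now be replaced by one point. Apply Lemma 4.1.1(iii) to the normalized part of ν on the finite axis, when that part is nonzero. ∎

## V. DIVERGENCE WITH ONE DATA PAIR

For b = 1 and Δ = 0, equations (1.1) and (3.2) give

$$\xi_{n+1}/\xi_n=1-2\mu_ns_nh_n^TY_n+\mu_n^2s_n^2Y_n^TRY_n .\tag{5.1}$$

### A. ARBITRARY λ

**Theorem 5.1.** There are absolute constants $\rho_0$ and $c_0>0$ with the following property. Let b = 1, Δ = 0, $\rho\ge\rho_0$ and $4/S\le K\le\infty$. Then for every λ > 0, every σ ≥ 0 and every initial condition with $\xi_1>0$,

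$$\liminf_{n\to\infty}\frac1n\log\xi_n\ge c_0\quad\text{with probability one.}$$

The same is true if clipping is omitted.

**Remark.** The range of K includes 2/L, the stability limit with exact gradients, which motivates the ceiling in [1].

**Proof of Theorem 5.1.** Take S = 1. The first step is to show that the times with $|\mu_n|>1$ have lower limiting frequency at least an absolute constant $c_1>0$.

Fix $\psi\ge0$, supported in [2, 3], with integral 1. For $|x|\le1$,

$$\mathcal G_n\psi(x)=\beta_n\mathcal H\psi(x)\ge\frac1{4\pi M}.$$

For every x, $\mathcal G_n\psi(x)$ is bounded below by an absolute constant. Lemma 3.2(i) therefore proves the claim for $\ell\le\ell_0$, where $\ell_0>0$ is absolute.

Let $\ell>\ell_0$. Lemma 3.1 and the Paley–Zygmund inequality give $\Pr_{n-1}(|\zeta_n|\ge c)\ge c$ for an absolute c > 0. Since $s_n$ is conditionally independent of $\zeta_n$, for $t\ge1$ we obtain

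$$\Pr\nolimits_{n-1}(Z_n-A_n>t)\ \ge\ \Pr\nolimits_{n-1}(\zeta_n/s_n>2t)-\Pr\nolimits_{n-1}(|D_n|+A_n>t)\ \ge\ \frac{c'}t-\frac{4M^2}{t^2}.$$

Choose an absolute $t\ge2/\ell_0$ that makes the right side positive. When $Z_n-A_n>t$, equation (3.3) shows that $|\mu_n|>1$ or $\mu_{n+1}>1$. The claim now follows from (3.4).

Next put

$$q_n=Y_n^TRY_n,\qquad \tau_n=h_n^TY_n/\sqrt{q_n},\qquad w_n=\mu_ns_n\sqrt{q_n}.$$

By (3.1), $|\tau_n|\le1$. Equation (5.1) gives

$$\xi_{n+1}/\xi_n=1-2\tau_nw_n+w_n^2\ \ge\ (1-|\tau_n|)(1+w_n^2).\tag{5.2}$$

The variable $q_n$ has mean 1 and variance $2\operatorname{tr}R^4\le2/\rho$. Hence

$$\Pr\nolimits_{n-1}(s_n^2q_n<\delta^2)\le\Pr(|s_n|<2\delta)+\Pr(q_n<1/4)\le2\delta+4/\rho.$$

Take $\delta=c_1/8$ and $\rho\ge16/c_1$. Then the times with $|w_n|\ge\delta$ have lower limiting frequency at least $c_1/2$.

For the other factor in (5.2),

$$-\log(1-|\tau_n|)\le\frac{2|\tau_n|}{1-\tau_n^2}=\frac{2|h_n^TY_n|\sqrt{q_n}}{Y_n^T(R-h_nh_n^T)Y_n}.$$

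Condition on $\mathcal F_{n-1}$. The Gaussian variable $h_n^TY_n$ has variance at most 1/ρ. The denominator is the squared norm of a Gaussian vector whose covariance has norm at most 1/ρ and trace at least $1-1/\rho$. By (A.1), its reciprocal is bounded in $L^4$. The whole expression therefore has $L^2$ norm $O(\rho^{-1/2})$.

Combining these facts with (3.4) and (5.2),

$$\liminf\frac1n\log\xi_n\ \ge\ \frac{c_1}2\log(1+\delta^2)-O(\rho^{-1/2}).$$

This exceeds a positive absolute constant when ρ is large. ∎

### B. WHITE, NOISELESS DATA

**Theorem 5.2.** Let b = 1, R = I and σ = 0.

(i) If $K=\infty$, then for each $p\ge6$ and all sufficiently small λ, $\liminf_n n^{-1}\log\xi_n\ge0.01$ with probability one.

(ii) If $K=k/p$ with k > 0 fixed, then $N^{-1}\log\xi_{N+1}=\gamma_p+o(1)$, where $\gamma_p$ is nonrandom and

$$\lim_{p\to\infty}p\,\gamma_p=\tfrac38k^2-k.$$

For long filters and small λ, the critical ceiling is thus asymptotic to 8/(3p).

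**Proof of Theorem 5.2.** Put $r_n^2=s_n^2+\|\eta_n\|^2$ and $v_n=|s_n|r_n^2/\|\eta_n\|$. Equation (5.1) becomes

$$\log\frac{\xi_{n+1}}{\xi_n}=\log\frac{\|\eta_n\|^2}{r_n^2}+\chi_n(\mu_n),\qquad \chi_n(x)=\log\big(1+v_n^2(x-r_n^{-2})^2\big).$$

The pairs $(s_n,\|\eta_n\|)$ are identically distributed, and each is independent of $\mathcal F_{n-1}$.

For a constant B, the function $\min(\chi_n,B)$ is uniformly continuous on $[0,\infty]$ in the metric $|(1+x)^{-1}-(1+x')^{-1}|$. By (3.5), $\mu_n$ and $\mu_{n-1}$ are within $\ell^{1/2}$ in this metric, except at times of frequency o(1). The strong law, applied to the moduli of continuity, allows $\mu_n$ to be replaced by $\mu_{n-1}$. Then (3.4) gives

$$\langle\min(\chi_n(\mu_n),B)\rangle=\int E\min(\chi_1(x),B)\,\nu_N(dx)+o(1).\tag{5.3}$$

*Part (i).* The integrand in (5.3) is largest at infinity. Corollary 4.1.1 and monotone convergence therefore give

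$$\frac1N\log\xi_{N+1}\ge\log u+E\int\chi_1f\,dx-o(1),\qquad u=\exp E\log\frac{\|\eta_1\|^2}{r_1^2}.$$

On $(\alpha,\infty)$, f dominates the Cauchy density, which decreases there. Let $\mathsf C_0$ be a standard Cauchy variable. The complement of any interval of length 2y then has f-measure at least $\Pr(\beta\mathsf C_0>2y)$. Since $E\log(1+t^2\mathsf C_0^2)=2\log(1+t)$ for $t\ge0$,

$$\int\chi_1f\,dx\ \ge\ \log(1+\beta v_1/2).$$

Jensen's inequality gives $\beta\ge\sqrt{2/\pi}\,e^{-E\log\|\eta_1\|}$. Hence

$$\exp E\log(\beta v_1/2)\ge c/u,\qquad c=(2\pi)^{-1/2}e^{E\log|s_1|}=(4\pi e^{\gamma})^{-1/2}>0.211,$$

where γ is Euler's constant. The function $\log(1+e^t)$ is convex, so

$$\log u+E\int\chi_1f\,dx\ \ge\ \log(u+c).$$

The variable $\|\eta_1\|^2/r_1^2$ has the Beta$((p-1)/2,\,1/2)$ law. Thus u increases with p, and $u=e^{7/6}/4>0.802$ at p = 6. Since $\log1.013>0.012$, part (i) follows.

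*Part (ii).* The variable $\sup_{0\le x\le K}\chi_1(x)$ is integrable, so the truncation in (5.3) can be removed. This proves the first assertion, with

$$\gamma_p=\int_0^KE\log(1+z(x))\,f(x)\,dx,\qquad z(x)=x^2s_1^2r_1^2-2xs_1^2 .$$

Because $1+z\ge\|\eta_1\|^2/r_1^2$, we have $|\log(1+z)-z|\le z^2r_1^2/\|\eta_1\|^2$. The expectation of this bound is $O(p^{-2})$, uniformly for $x\le k/p$. Also $Ez(x)=(p+2)x^2-2x$.

Lemma 4.1.1(ii) applies with $\delta=O(p^{-1/2})$. The law of px under f therefore tends to the arcsine law on [0, k]. Its first two moments are k/2 and $3k^2/8$, which gives the stated limit. ∎

## VI. CONVERGENCE AND TRACKING WITH TWO DATA PAIRS

Let

$$H_N=\big\langle(\xi_n-\sigma^2)/\xi_n\big\rangle$$

be the average fraction of the error that is excess error.

**Theorem 6.1.** Let b = 2, $K=\infty$ and $EU_n=0$. There are absolute constants $\rho_0$ and C such that, for $\rho\ge\rho_0$,

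$$\frac1N\log\xi_{N+1}\le-\Omega H_N^2+\Delta^2(1-H_N)+o(1),\tag{6.1}$$

where

$$\Omega=2(1-C\rho^{-1/2})\frac{L_0^2}{S^2}>0.$$

If R = I and σ = 0, then (6.1) holds for every $p\ge6$ with $\Omega=2(p-5)/(p-1)^2$. In particular:

(i) if σ = 0, then $\xi_n\to0$ exponentially with probability one for all sufficiently small λ;

(ii) if σ > 0, then $\Omega H_N^2\le\Delta^2(1-H_N)+o(1)$.

**Remark.** For white input, compare this with a constant gain μ and b = 2. Without noise, $E\xi_n$ is multiplied by $1-4\mu+(2p+6)\mu^2$ at each step. The least value of this factor is $1-2/(p+3)$, while $\Omega\sim2/p$.

With noise and $\|U_n\|=\Delta\sigma$, let $\bar\xi$ be a finite steady-state mean error for a constant gain, and put $H=1-\sigma^2/\bar\xi$. Equation (6.3) below gives

$$\Delta^2(1-H)=4\mu H-(2p+6H)\mu^2\le\frac2pH^2 .$$

Part (ii) is the reverse inequality, up to a factor $1-O(p^{-1/2})$. The two criteria differ in that $H_N$ uses the harmonic time average of $\xi_n$, whereas H uses its mean.

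**Proof of Theorem 6.1.** Assume $\ell\le1$. Unnamed constants in Steps 1–3 may depend on R but not on λ.

*Step 1: the gain is rarely large.* Put $A_n'=\min(1,A_n)$. By (3.3),

$$\mu_{n+1}\le(1-\ell A_n')\mu_n+\ell|Z_n|,$$

and so

$$\langle A_n'\mu_n\rangle\le\frac{\mu_1}{\ell N}+\langle|Z_n|\rangle.$$

For b = 2 we have $Es_n^{-3/2}<\infty$. Hence $Z_n=\zeta_n/s_n+D_n$ has a bounded conditional moment of order 3/2. So does $(A_n')^{-1/2}$, because $A_n$ is at least $TL_0$ times a $\chi^2_2$ variable. Young's inequality gives $\mu_n^{1/3}\le A_n'\mu_n+(A_n')^{-1/2}$. By (3.4), $\limsup_N\langle\mu_n^{1/3}\rangle$ is at most a constant.

Put $\bar x=M(M+1)+1$. Then $\alpha_n-a_nx\le-1$ for $x\ge\bar x-1$. Apply Lemma 3.2(i) to a nonnegative ψ that is supported in $(\bar x-1,\infty)$ and equals 1 on $[\bar x,x']$. The gain lies in $[\bar x,x']$ with frequency o(1). It exceeds $x'$ with limiting frequency $O(x'^{-1/3})$. Since $x'$ is arbitrary, it exceeds $\bar x$ with frequency o(1).

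*Step 2: two balance relations.* Put $y_n=\min(\mu_{n-1},\bar x)$. First apply Lemma 3.2(ii) with ψ = 1 on $[0,\bar x]$. Then apply Lemma 3.2(i) to uniformly bounded functions, supported in $(0,\bar x+1)$, that converge to x uniformly on $[0,\bar x]$. Since $\beta_n=0$, the results are

$$\langle\alpha_n-a_ny_n\rangle\le o(1),\qquad \langle\alpha_ny_n-a_ny_n^2\rangle=o(1).\tag{6.2}$$

*Step 3: the error recursion.* Expanding $\xi_{n+1}$ gives

$$\xi_{n+1}/\xi_n=1-2\mu_nB_n+\mu_n^2Q_n+I_n,\tag{6.3}$$

where

$$B_n=s_nY_n^T\Big(h_n+\frac{RU_n}{\sqrt{\xi_n}}\Big),\qquad Q_n=s_n^2Y_n^TRY_n,\qquad I_n=\frac{2U_n^Th_n}{\sqrt{\xi_n}}+\frac{U_n^TRU_n}{\xi_n}.$$

These variables have bounded conditional moments of every order, and $|I_n|\le2$. Moreover,

$$E_{n-1}B_n=2\|h_n\|^2,\qquad E_{n-1}Q_n=2S^2+6h_n^TRh_n,\qquad E_{n-1}I_n\le\Delta^2\sigma^2/\xi_n.$$

Call n *good* if $\mu_{n-1}\le\bar x$ and $P_{n-1}\le\ell^{-1/2}$. The other times have frequency o(1). At a good time, (3.5) gives $|\mu_n-y_n|\le(1+\bar x)\ell^{1/2}$. Therefore

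$$\log(\xi_{n+1}/\xi_n)\le-2y_nB_n+y_n^2Q_n+I_n+O(\ell^{1/2})(|B_n|+Q_n).$$

At every time,

$$\log(\xi_{n+1}/\xi_n)\le2\log(1+\mu_n)+\log(3+|B_n|+Q_n).$$

By Step 1 and (3.4), the squares of both right-hand sides have bounded limiting averages. The Cauchy–Schwarz inequality shows that the times that are not good contribute o(1) to the average of either side. Another use of (3.4) yields

$$\frac1N\log\xi_{N+1}\le-4\langle y_n\|h_n\|^2\rangle+(2S^2+6L^2)\langle y_n^2\rangle+\Delta^2(1-H_N)+o(1).\tag{6.4}$$

*Step 4: the constant Ω.* Suppose that positive constants satisfy

$$k_-\|h_n\|^2\le\alpha_n\le k_+\|h_n\|^2,\qquad a_-\le a_n\le a_+.$$

Then (6.2) and (3.1) give

$$\langle y_n\|h_n\|^2\rangle\ge\frac{a_-}{k_+}\langle y_n^2\rangle-o(1),\qquad \langle y_n\rangle\ge\frac{k_-L_0}{a_+}H_N-o(1).$$

Insert these in (6.4) and use $\langle y_n^2\rangle\ge\langle y_n\rangle^2$. This proves (6.1) with

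$$\Omega=\Big(\frac{4a_-}{k_+}-2S^2-6L^2\Big)\Big(\frac{k_-L_0}{a_+}\Big)^2,$$

provided the first factor is positive.

For S = 1 and large ρ, Lemma 3.1 allows $k_\pm$ and $a_\pm$ all to be $2+O(\rho^{-1/2})$. For R = I and σ = 0, equation (4.4) gives $k_\pm=2p/(p-1)$ and $a_\pm=2p$. These yield the two stated values of Ω.

Finally, σ = 0 implies $H_N=1$, which gives (i). If σ > 0, then $\xi_{N+1}\ge\sigma^2$, which gives (ii). ∎

## VII. CONCLUSION

### A. SUMMARY OF RESULTS

Under (C1)–(C3), division by a single squared gradient estimate introduces fluctuations that no reduction of λ removes. With a finite ceiling they spread the gain over its whole range.

For inputs of large effective rank in a stationary environment, the rule without a ceiling diverges for every λ when b = 1. When b = 2 and λ is small, it converges on noiseless data and has a small average excess-error fraction on noisy data. Two is therefore the least workable batch size for this class.

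### B. RECOMMENDATIONS FOR FURTHER WORK

(i) The constant $\rho_0$ has not been evaluated, and the small-λ results give no explicit range for λ.

(ii) Filters with fewer than six weights are not covered. Neither are dependent inputs, such as successive states of one delay line. The experiments in [1] lie outside the theorems on both counts.

## APPENDIX A. PROOF OF LEMMA 3.1

Condition on $\mathcal F_{n-1}$ and omit the index n.

Let G be a centered Gaussian vector with covariance Σ, and let v be fixed. Then $Ee^{-t\|G+v\|^2}\le\det(I+2t\Sigma)^{-1/2}$. If $\Sigma\preceq\kappa I$ and $\operatorname{tr}\Sigma\ge\tau$, concavity of the logarithm bounds this by $(1+2t\kappa)^{-\tau/(2\kappa)}$. Integrating against $t^{k-1}/(k-1)!$ gives

$$E\|G+v\|^{-2k}\le(\tau-2k\kappa)^{-k}\qquad(\tau>2k\kappa).\tag{A.1}$$

By interlacing, $\Sigma=R-hh^T$ has at least five eigenvalues no smaller than $L_0$. The same integration therefore bounds $E\|\eta\|^{-4}$ and $E\|Y\|^{-4}$ by $L_0^{-2}$.

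Given $U_n$ as well, write $\Gamma=\omega\sum_js_j'X_j'$. Here $X'_j=X_{n+1,j}$, the $s_j'$ are standard normal, and $|\omega-1|\le\Delta$ by (C2). The vector $h'=E[s_j'X_j']$ satisfies $\|h'\|^2\le L$.

Four facts follow.

(a) For fixed v, the $L^4$ norm of $\Gamma^Tv$ is at most an absolute constant times $\|R^{1/2}v\|$.

(b) A equals $TY^TRY/\|Y\|^2$ times an independent $\chi_b^2$ variable.

(c) $\|J(Y)-J(\eta)\|=T|s|\,\|h\|/(\|Y\|\,\|\eta\|)$.

(d) For fixed v,

$$\tfrac2\pi\|R^{1/2}v\|\le E|s_1'X_1'^Tv|\le\tfrac2\pi\|R^{1/2}v\|+|h'^Tv|.$$

Fact (d) uses $E|G_1G_2|=\frac2\pi(\sqrt{1-r^2}+r\arcsin r)$ for standard normals with correlation r.

Facts (a)–(c) and the negative fourth moments give all the upper bounds for a general R. Fact (b) gives $a_n\ge TL_0$. For b = 1, fact (d) and Jensen's inequality give $\beta_n\ge\frac12\sqrt{2TL_0/\pi}$.

Now let S = 1 and $\rho\ge34$, and let V be either η or Y. Since $T\ge\rho L$, inequality (A.1) with k = 8 bounds the $L^8$ norm of $T/\|V\|^2$ by 2. We also have

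$$|\operatorname{tr}\Sigma-T|\le L,\quad \operatorname{tr}\Sigma^2\le1,\quad |\operatorname{tr}R\Sigma-1|\le L^2,\quad \operatorname{tr}[(R\Sigma)^2]\le L^2.$$

Moments of a centered Gaussian quadratic form are bounded by constant multiples of powers of its standard deviation. With $\|h\|^2\le L$, it follows that $\|V\|^2/T$ and $V^TRV$ are $1+O(L)$ in $L^8$.

Consequently $T/\|V\|^2$, $\|R^{1/2}J(V)\|$ and $TV^TRV/\|V\|^2$ are all $1+O(L)$ in $L^4$. Also $E|h'^TJ(\eta)|=O(L)$. Facts (a)–(d) now give an absolute M and the estimates for $a_n$ and $\beta_n$. They also show that D has $L^2$ norm O(L), so that $\alpha_n=O(L)$.

If $EU_n=0$, then $E\Gamma=bh$. Direct calculation gives

$$\alpha_n=b\,E\left[\frac T{\|Y\|^2}\Big(\|h\|^2-\frac{(h^T\eta)\,h^T(Y+\eta)}{\|\eta\|^2}\Big)\right].$$

Both $h^T\eta$ and $h^TY$ have $L^4$ norm $O(\sqrt L\,\|h\|)$. The second term is therefore $O(\|h\|^2L/T)$, and the first is $b\|h\|^2(1+O(L))$. ∎

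## APPENDIX B. PROOF OF LEMMA 3.2

Let $\phi(x)=\int_{-\infty}^x\psi$, and let ψ be supported in [−B, B]. Constants depend only on ψ and M. For a function χ, put

$$\|\chi\|_*=\sup|\chi|+\sup(1+|x|)|\chi'(x)|.$$

Two elementary estimates are needed.

(a) If $|x'-x|\le u(1+|x|)$, then $|\chi(x')-\chi(x)|\le4u\|\chi\|_*$.

This is immediate for $u\ge1/2$. For $u<1/2$, use $1+|y|\ge(1+|x|)/2$ for y between x and $x'$.

(b) If $0\le v\le1/2$, the function $\chi(x)=\phi(x+z-vx)-\phi(x)$ satisfies $\|\chi\|_*\le C(|z|+v)$.

Indeed, (a) applied to φ and ψ gives $|\chi|+|\chi'|\le C\min(1,|z|+v)$, and $\chi'$ vanishes for $|x|>2B+2|z|$.

Define

$$\Phi_n(x)=\phi(x+\ell(Z_n-A_nx))-\phi(x).$$

*Step 1: replacing $\mu_n$ by $\mu_{n-1}$.* By (a), (b) and (3.5),

$$|\Phi_n(\mu_n)-\Phi_n(\mu_{n-1})|\le C\min(1,\ell^2P_nP_{n-1})+C\,\mathbf 1\{\ell A_n>\tfrac12\}.$$

The right side is at most $C\ell^{5/4}\big[(P_nP_{n-1})^{5/8}+A_n^{5/4}\big]$.

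Hölder's inequality gives, for nonnegative V and $V'$,

$$E(VV')^{5/8}\le(EV^2)^{5/16}(EV'^{\,10/11})^{11/16}.\tag{B.1}$$

Take V to be the product of $|s_kZ_k|+A_k$, and $V'$ the product of $1+|s_k|^{-1}$, over $k=n-1,n$. Given $\mathcal F_{n-2}$, the variables $s_{n-1}$ and $s_n$ are independent. Lemma 3.1 and (3.5) therefore give

$$E_{n-2}|\Phi_n(\mu_n)-\Phi_n(\mu_{n-1})|\le C\ell^{5/4}.\tag{B.2}$$

*Step 2: the expected increment.* Fix x, condition on $\mathcal F_{n-1}$, and omit the index n from the random variables. Put

$$x'=x+\ell(D-Ax),\qquad u=\ell(|D|+A),\qquad \Psi(y)=\phi(y+\ell\zeta/s)-\phi(y).$$

Then

$$\Phi_n(x)=[\phi(x')-\phi(x)]+[\Psi(x')-\Psi(x)]+\Psi(x).$$

The first bracket is $\ell(D-Ax)\psi(x)+O(u^2)$, uniformly in x. For $u<1/2$ this follows from Taylor's formula and the compact support of ψ. For $u\ge1/2$, the bracket and the linear term are both O(u).

By (a) and (b), the second bracket is at most $C\min(1,u\ell|\zeta/s|)$ in absolute value. Since ζ and s are independent, ζ/s has a bounded moment of order 10/11. By (B.1), this bracket has expectation $O(\ell^{5/4})$.

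For the last term, put $\delta(y)=\phi(x+y)+\phi(x-y)-2\phi(x)$. Then $|\delta(y)|\le C\min(1,y^2)$.

If b = 2, symmetry of ζ gives

$$|E\Psi(x)|=\tfrac12|E\delta(\ell\zeta/s)|\le CE|\ell\zeta/s|^{3/2}\le C\ell^{3/2}.$$

If b = 1, condition on $c=\ell\zeta$ and substitute y = c/s:

$$E[\Psi(x)\mid\zeta]=\frac{|c|}{\sqrt{2\pi}}\int_0^\infty\frac{\delta(y)}{y^2}\,e^{-c^2/(2y^2)}\,dy=\sqrt{\frac\pi2}\,|c|\,\mathcal H\psi(x)+O(c^2).$$

Here $\int_0^\infty\delta(y)y^{-2}dy=\pi\mathcal H\psi(x)$ by integration by parts, and $\int_0^\infty(1-e^{-c^2/(2y^2)})\,dy=O(|c|)$.

In both cases, uniformly in x,

$$|E_{n-1}\Phi_n(x)-\ell\,\mathcal G_n\psi(x)|\le C\ell^{5/4}.\tag{B.3}$$

*Step 3: summation.* The functions $\Phi_n$ are uniformly bounded. By (3.4), (B.2) and (B.3), with probability one,

$$\limsup_N\big|\langle\Phi_n(\mu_n)\rangle-\ell\langle\mathcal G_n\psi(\mu_{n-1})\rangle\big|\le C\ell^{5/4}.$$

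In case (i), clipping does not change the value of φ, so $\Phi_n(\mu_n)=\phi(\mu_{n+1})-\phi(\mu_n)$. In case (ii), φ is nondecreasing and clipping can only raise the gain, so $\Phi_n(\mu_n)\le\phi(\mu_{n+1})-\phi(\mu_n)$. The right side telescopes, and its average tends to zero. Dividing by ℓ proves both parts. ∎

## APPENDIX C. PROOF OF LEMMA 4.1.1

First transfer the problem to [−1, 1].

- For finite K, put $\omega(y)=K(1+y)/2$, $j(y)=1$ and $c=K/2$.
- For $K=\infty$, put $\omega(y)=(1+y)/(1-y)$, $j(y)=1-y$ and $c=2$.

In both cases

$$\omega(y')-\omega(y)=\frac{c\,(y'-y)}{j(y)j(y')},\qquad(\mathcal H\psi)\circ\omega=j\,\mathcal H\big[(\psi\circ\omega)/j\big].\tag{C.1}$$

Let $m_1$ be j times the image of m under $\omega^{-1}$, and let $\theta_1=\theta\circ\omega$. Then $\theta_1\in L^1(m_1)$, and (4.1) holds for $(m_1,\theta_1)$ with test functions in $C_c^\infty(-1,1)$.

For an integer $k\ge1$, define $\psi(\cos t)=\sin kt$ for $0\le t\le\pi$, and ψ = 0 outside [−1, 1]. The classical Chebyshev identity [9] is

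$$\mathcal H\psi(\cos t)=-\cos kt.$$

The function ψ is Hölder continuous with exponent 1/2. Shrinking its support and mollifying gives test functions that converge to it in the Hölder norm of exponent 1/4. Their Hilbert transforms converge uniformly. Hence

$$\int(\cos kt-\theta_1\sin kt)\,dm_1=0\qquad(k\ge1).$$

Let $\tilde m$ be the symmetric measure on the circle whose image under cos t is $m_1$. Put $\tilde\theta(t)=\theta_1(\cos t)\operatorname{sgn}(\sin t)$. The last equation says that

$$\int e^{ikt}(1+i\tilde\theta)\,d\tilde m=0\qquad(k\ge1).$$

The theorem of F. and M. Riesz [13] states that a complex measure with these vanishing coefficients equals $F(e^{it})\,dt/2\pi$ for some F in the Hardy space $H^1$. A nonzero member of $H^1$ has nonzero boundary values almost everywhere.

Here F(0) is the total mass of $m_1$, which is positive. Thus $\tilde m$ has density Re F. On the circle $F=(1+i\tilde\theta)\operatorname{Re}F$, so Re F > 0 almost everywhere. This proves (i).

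For (ii), F(0) = 1, and Poisson integration gives $|\operatorname{Im}F|\le\delta\operatorname{Re}F$ throughout the disk. On each circle centered at 0, with normalized arc length, Parseval's identity gives

$$\|\operatorname{Re}F-1\|_2^2=\|\operatorname{Im}F\|_2^2\le\delta^2\big(1+\|\operatorname{Re}F-1\|_2^2\big).$$

Letting the radius tend to 1, we obtain $\|\operatorname{Re}F-1\|_1\le\delta/\sqrt{1-\delta^2}$. The uniform law on the circle projects to the arcsine law, so (ii) follows.

For (iii), let $G(z)=\int(z-x)^{-1}m(dx)$ for Im z > 0. The Herglotz formula and the symmetry of $\tilde m$ give

$$F(w)=\int\frac{1-w^2}{1-2wy+w^2}\,m_1(dy).$$

With $v=(w+w^{-1})/2$, equation (C.1) then yields

$$G(\omega(v))=\frac{j(v)}c\,\frac{2w}{1-w^2}\,F(w).$$

Let w tend to $e^{-it}$, where $0<t<\pi$. It follows that, for almost every x in (0, K), the value $G(x+i0)$ is a positive multiple of $-(\theta(x)+i)$. This is a positive multiple of $x-\alpha-i\beta$, whose argument is $-\pi\Pr(\mathsf C>x)$.

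The boundary argument of G is −π for x < 0, and 0 for x > K. The bounded harmonic functions $\arg G(z)$ and $-E\arg(z-[\mathsf C]_0^K)$ therefore have the same boundary values almost everywhere, and so they coincide. Since $zG(z)\to1$ as $z\to i\infty$,

$$G(z)=\exp\big(-E\log(z-[\mathsf C]_0^K)\big).$$

The inversion formula $f(x)=-\pi^{-1}\operatorname{Im}G(x+i0)$ gives (4.2).

Finally, $|x-[\mathsf C]_0^K|\le|x-\mathsf C|$ for x in (0, K), and $E\log|x-\mathsf C|=\frac12\log(\beta^2+(x-\alpha)^2)$. Hence f is at least the density of $\mathsf C$ on (0, K). ∎
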